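# A short proof of linear convergence of Sinkhorn's method for graph-structured optimal transport and dynamic flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haasler, Ringh, Chen and Karlsson solve dynamic multi-commodity flow problems by Sinkhorn iterations for a multi-marginal transport problem with capacity constraints. Their main result is that the regularized solution has a product form and that the iterations converge to it linearly. Their proof invokes strong duality and the Luo–Tseng theorem on coordinate descent. We give a short, self-contained proof under the same hypothesis. It uses neither result, nor Hoffman's bound, on which the shorter modern arguments rest. The key step compares each dual iterate with later iterates that have the same zero pattern, so that the sign constraints drop out of the estimate. The product form and strong duality follow from the convergence.

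*Key words:* Multi-marginal optimal transport; Dynamic network flow; Sinkhorn's method; Linear convergence

## 1. Introduction.

Routing many classes of vehicles through a network with limited capacity leads to very large linear programs, traditionally posed on a time-expanded network [9]. Haasler, Ringh, Chen and Karlsson [11] write such a problem as a multi-marginal optimal transport problem, add an entropy term, and solve it by Sinkhorn iterations. The method is justified by their result that the optimal tensor factorizes and that the iterations find the factors at a linear rate [11, Theorem 4 and Proposition 1]. We refer to this as the main theorem.

The proof in [11] obtains optimal multipliers from strong duality, identifies the iterations as dual block coordinate ascent, and quotes the rate from Luo and Tseng [17]. The difficulty lies in that last citation. The dual objective is in general not strongly concave, its level sets can be unbounded, and the capacities impose sign constraints that may become active and inactive along the way.

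The iterations are an instance of Bregman's method [4], whose rate was also studied by Iusem [14]. An extension of [11] to convex costs is given in [20]. For equality constraints alone, Carlier [5] and Eckstein and Lakhal [8] prove linear convergence using strong convexity of the exponential on bounded sets. With inequality constraints, the shortest route known to us has three stages:

1. A duality theorem provides a dual solution.
2. The dual solution set is described as a polyhedron, and Hoffman's bound [13] yields an error bound or quadratic growth around it.
3. This is combined with descent estimates for one sweep.

See [3, 15, 18, 19] for this approach and [10] for a recent use of it. A local analysis on the optimal face is possible under additional assumptions such as strict complementarity [2].

In this paper we remove the first two stages. The dual iterates have only finitely many zero patterns, so from some point on every pattern that occurs will occur infinitely often. Two iterates with the same pattern differ only in coordinates where no sign constraint is active, and completing a square bounds the difference of their objective values. Letting the later index tend to infinity gives the linear rate, before any solution is known to exist.

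The other ingredients are standard. The descent estimates follow the pattern of [18], the convexity inequality is used as in [5, 15], and the divergence identity is of the kind used in [4, 6]. Proving finite length before identifying the limit is familiar from Łojasiewicz-type arguments [1]. Finiteness of the set of active patterns has been exploited before, for example in [7, 16]. What is new, to our knowledge, is the comparison of iterates with the same pattern as a replacement for both dual attainment and the error bound.

Section 2 fixes the notation. Section 3 proves the equivalence of the flow and transport problems. Section 4 proves the main theorem and then derives the projection formulas for flows. The equivalence and the projection formulas are elementary, and we include them so that the whole method is covered. Section 5 shows that the hypothesis of the main theorem is needed.

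## 2. Background.

Tensors are written in bold. The operations $\odot$, $./$, $\exp$ and $\min$ act entrywise, $\mathbf 1$ is a vector of ones, and $\|\cdot\|$ is the Euclidean norm. We use the conventions $0\cdot\infty=0\log 0=0/0=0$, and $a/0=\infty$ for $a>0$. The support of a vector or tensor is the set of indices where it is nonzero.

### 2.1. Graph-structured optimal transport.

Let $\mathbf M\in\mathbb R_+^{n_1\times\dots\times n_{\mathcal T}}$ have entries $\mathbf M_i$, where $i=(i_1,\dots,i_{\mathcal T})$. Summing over all indices except $i_t$ gives the marginal $P_t(\mathbf M)$. Summing over all except $i_s$ and $i_t$ gives the bi-marginal $P_{s,t}(\mathbf M)$.

Fix $\epsilon>0$ and a cost tensor $\mathbf C$ with entries in $\mathbb R\cup\{\infty\}$. The regularized problem is

$$
\begin{aligned}
\underset{\mathbf M\ge0}{\text{minimize}}\quad&\langle\mathbf C,\mathbf M\rangle+\epsilon\sum_i(\mathbf M_i\log\mathbf M_i-\mathbf M_i+1)\\
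\text{subject to}\quad&P_t(\mathbf M)=\mu_t,\qquad\quad\ t\in V_=,\\
&P_t(\mathbf M)\le d_t,\qquad\quad\ t\in V_\le,\\
&P_{s,t}(\mathbf M)=R^{(s,t)},\quad (s,t)\in E.
\end{aligned}\tag{1}
$$

Here $V_=$ and $V_\le$ are disjoint sets of modes, $E$ is a set of pairs of modes, and the right-hand sides are finite and nonnegative. (In [11, eq. (8)] the last two terms of the entropy are printed with opposite signs. The calculations there use the signs above.)

### 2.2. Sinkhorn iterations.

Let $\mathbf K=\exp(-\mathbf C/\epsilon)$ and consider tensors of the form

$$
\mathbf U_i=\prod_{t\in V_=\cup V_\le}(u_t)_{i_t}\prod_{(s,t)\in E}U^{(s,t)}_{i_si_t}\tag{2}
$$

with finite nonnegative factors. The updates of [11] are

$$
\begin{aligned}
U^{(s,t)}&\leftarrow (U^{(s,t)}\odot R^{(s,t)})\,./\,P_{s,t}(\mathbf K\odot\mathbf U),&&(s,t)\in E,\\
u_t&\leftarrow (u_t\odot\mu_t)\,./\,P_t(\mathbf K\odot\mathbf U),&&t\in V_=,\\
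u_t&\leftarrow\min\big((u_t\odot d_t)\,./\,P_t(\mathbf K\odot\mathbf U),\ \mathbf 1\big),&&t\in V_\le.
\end{aligned}\tag{3}
$$

A *sweep* performs each of these updates at least once. The order may vary between sweeps, provided that the sweeps have bounded length. This includes the cyclic order.

## 3. Dynamic flows as transport tensors.

Consider a network with $n$ directed edges, a capacity vector $d$, and $L$ commodities. Commodity $\ell$ has unit cost $(C_L)_{\ell e}$ on edge $e$. Its supplies $R^{(0,1)}_{\ell e}$ and demands $R^{(0,\mathcal T)}_{\ell e}$ are zero outside its sources and sinks, respectively.

A path in the time-expanded network is a tuple $p=(p_1,\dots,p_{\mathcal T})$ of edges, each of which leads to the next. Let $\mathcal P^\ell$ be the set of paths from a source of $\ell$ to a sink of $\ell$. A flow assigns an amount $f_p^\ell\ge0$ to each $p\in\mathcal P^\ell$, and its load at time $t$ is

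$$
(Q_t)_{\ell e}=\sum_{p\in\mathcal P^\ell:\ p_t=e}f_p^\ell .
$$

The dynamic minimum-cost flow problem is to minimize $\sum_{t=1}^{\mathcal T}\langle C_L,Q_t\rangle$ subject to $Q_1=R^{(0,1)}$, $Q_{\mathcal T}=R^{(0,\mathcal T)}$, and $Q_t^\top\mathbf 1\le d$ for $1<t<\mathcal T$.

The corresponding tensor has an extra mode, numbered $0$, for the commodity. Let $C_{ee'}=0$ if $e$ leads to $e'$, and $C_{ee'}=\infty$ otherwise. The transport problem is to minimize $\langle\mathbf C,\mathbf M\rangle$ over $\mathbf M\ge0$, where

$$
\mathbf C_{\ell i_1\dots i_{\mathcal T}}=\sum_{t=2}^{\mathcal T-1}(C_L)_{\ell i_t}+\sum_{t=1}^{\mathcal T-1}C_{i_ti_{t+1}},\tag{4}
$$

subject to

$$
P_{0,1}(\mathbf M)=R^{(0,1)},\qquad P_{0,\mathcal T}(\mathbf M)=R^{(0,\mathcal T)},\qquad P_t(\mathbf M)\le d\quad(1<t<\mathcal T).\tag{5}
$$

**Proposition 1** (cf. [11, Theorems 1 and 2])**.** *Setting $\mathbf M_{\ell p}=f_p^\ell$ for $p\in\mathcal P^\ell$, and $\mathbf M_{\ell p}=0$ otherwise, is a bijection from feasible flows to feasible tensors of finite cost. The cost of the flow is $\langle\mathbf C,\mathbf M\rangle$ plus the constant $\langle C_L,R^{(0,1)}+R^{(0,\mathcal T)}\rangle$. If either set is nonempty, both problems have optimal solutions, and these correspond to each other.*

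*Proof:* Finite cost forces $\mathbf M_{\ell p}=0$ unless $p$ is a path. The equalities in (5) force $\mathbf M_{\ell p}=0$ unless $p$ starts in a source and ends in a sink of $\ell$. Thus every feasible tensor of finite cost comes from a flow. For any tensor that comes from a flow we have $P_{0,t}(\mathbf M)=Q_t$, which identifies the constraints and the costs. The minimum is attained because the feasible flows form a compact set. ∎

The constant disappears if the terms $t=1$ and $t=\mathcal T$ are added to the first sum in (4), as is done in [11] for one commodity. Adding the entropy term to (4)–(5) gives an instance of (1).

## 4. Linear convergence for the graph-structured problem.

We number the scalar constraints of (1) by $j$. Constraint $j$ says that the sum of $\mathbf M$ over a set $\Omega_j$ of tuples is equal to, or at most, a number $b_j\ge0$. It has one scalar factor $v_j$ in (2), so that $\mathbf U_i=\prod_{j:\,i\in\Omega_j}v_j$. Define

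$$
I=\{i:\ \mathbf C_i<\infty,\text{ and }b_j>0\text{ whenever }i\in\Omega_j\},\qquad J=\{j:\ \Omega_j\cap I\ne\emptyset\}.
$$

Let $J_\le$ be the set of inequality constraints in $J$. Let $A\in\{0,1\}^{J\times I}$ have $A_{ji}=1$ exactly when $i\in\Omega_j$, and write $b=(b_j)_{j\in J}$. The dual problem is

$$
\underset{\lambda\in Y}{\text{maximize}}\ \ -\epsilon\sum_{i\in I}\mathbf K_ie^{-(A^\top\lambda)_i/\epsilon}-b^\top\lambda,\qquad Y=\{\lambda\in\mathbb R^J:\ \lambda_j\ge0\text{ for }j\in J_\le\}.\tag{6}
$$

For finite costs and positive right-hand sides, this is the dual problem of [11, Theorem 3]. The following is the hypothesis of [11, Theorem 4 and Proposition 1].

**Assumption 1.** Problem (1) has a feasible tensor with support $I$.

**Theorem 1.** *Suppose that Assumption 1 holds. Start (3) from nonnegative factors with $v_j>0$ for $j\in J$, for example from all ones. Then the following hold.*

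1. *The iterations converge linearly: for some $\rho<1$, the factors and the tensor $\mathbf K\odot\mathbf U$ after $k$ sweeps are within $O(\rho^k)$ of limits $v_j^*$ and $\mathbf K\odot\mathbf U^*$.*
2. *The tensor $\mathbf K\odot\mathbf U^*$, where $\mathbf U^*$ has the form (2) with factors $v_j^*$, is the unique optimal solution of (1).*
3. *For $j\in J$ we have $v_j^*>0$, and the numbers $\lambda_j^*=-\epsilon\log v_j^*$ solve (6). The optimal values of (1) and (6) agree up to the constant $\epsilon n_1\cdots n_{\mathcal T}$.*

### 4.1. The iterations in logarithmic variables.

The sets $\Omega_j$ involved in one update in (3) are disjoint. The update can therefore be carried out one scalar factor at a time. Let $N$ bound the number of scalar updates in a sweep.

We first discard the forced zeros. For $i\in I$, the entry $\mathbf U_i$ involves only factors with $j\in J$, and these have $b_j>0$. By induction they remain positive and finite. A constraint $j\notin J$ is of one of two kinds.

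- If $b_j=0$, then $v_j=0$ from its first update on. Hence $\mathbf K\odot\mathbf U$ vanishes outside $I$ after the first sweep.
- If $b_j>0$, then the constraint is an inequality by Assumption 1. From the second sweep on its denominator in (3) is zero, so $v_j$ is fixed at $0$ or $1$.

Every feasible tensor of finite cost vanishes outside $I$, and every tensor that vanishes outside $I$ satisfies the constraints $j\notin J$. We may thus ignore the first two sweeps and work with $I$ and $J$ only.

Call $z\in\mathbb R_+^I$ *feasible* if $Az\le b$, with equality in the rows outside $J_\le$. The objective of (1) is $\epsilon H(z)+\epsilon n_1\cdots n_{\mathcal T}$, where

$$
H(z)=\sum_{i\in I}\big(z_i\log(z_i/\mathbf K_i)-z_i\big).
$$

Put $y_j=-\log v_j$ for $j\in J$, and define

$$
x_i(y)=\mathbf K_ie^{-(A^\top y)_i},\qquad F(y)=\mathbf 1^\top x(y)+b^\top y,\qquad g(y)=\nabla F(y)=b-Ax(y).
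$$

Then $x(y)$ is the restriction of $\mathbf K\odot\mathbf U$ to $I$, the function $F$ is convex, and the objective of (6) at $\lambda=\epsilon y$ is $-\epsilon F(y)$.

By an *iterate* we mean the value of $y$ before or after any scalar update. All iterates lie in $Y$. An update of $v_j$ either makes $(Ax)_j$ equal to $b_j$, or is capped at $v_j=1$ and leaves $(Ax)_j\le b_j$. Hence, immediately after an update of $j$,

$$
g_j(y)=0,\qquad\text{or}\qquad j\in J_\le,\quad y_j=0,\quad g_j(y)\ge0.\tag{7}
$$

### 4.2. Proof of Theorem 1.

*Step 1: Bounds.* Let $\mathrm{KL}(z|x)=\sum_{i\in I}\big(z_i\log(z_i/x_i)-z_i+x_i\big)$. Each summand is nonnegative and vanishes only if $z_i=x_i$. Substituting the definition of $x(y)$ gives

$$
H(z)+F(y)=\mathrm{KL}(z|x(y))+y^\top(b-Az).\tag{8}
$$

If $z$ is feasible and $y\in Y$, both terms on the right are nonnegative.

Suppose that a scalar update takes $y$ to $y^+$. By (7),

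$$
g(y^+)^\top(y-y^+)\ge0,\tag{9}
$$

so $F(y^+)\le F(y)$ by convexity. Now take $z$ in (8) to be the positive feasible vector from Assumption 1. It follows that $F$ decreases along the iterates to a finite limit $F_\infty$, and that $\mathrm{KL}(z|x(y))$ stays bounded. The $i$th summand tends to infinity as $x_i\to0$ or $x_i\to\infty$. So there are constants with $0<\alpha\le x_i(y)\le\beta$ for all $i\in I$ and all iterates $y$.

Taylor's formula gives $e^{s'}\ge e^s+e^s(s'-s)+\frac\alpha2(s'-s)^2$ for $s,s'\ge\log\alpha$. Take $s=\log x_i(y)$ and $s'=\log x_i(y')$, and sum over $i$. For any two iterates $y$ and $y'$ we obtain

$$
F(y')-F(y)\ \ge\ g(y)^\top(y'-y)+\frac\alpha2\|A^\top(y'-y)\|^2.\tag{10}
$$

*Step 2: One sweep.* Let $y^k$ be the iterate at the end of sweep $k$, and let $\Delta_k=F(y^k)-F_\infty\ge0$. Let $\delta_k$ be the sum of the lengths of the scalar steps in that sweep.

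Since $A$ is a zero-one matrix with no zero row, (9) and (10) show that a step of length $h$ lowers $F$ by at least $\alpha h^2/2$. The Cauchy–Schwarz inequality then gives

$$
\delta_k^2\le\frac{2N}{\alpha}(\Delta_{k-1}-\Delta_k).\tag{11}
$$

In particular, $\delta_k\to0$.

If $y_j^k\ne0$, then by (7) the residual $g_j$ was zero right after the last update of $j$ in sweep $k$. In the rest of the sweep each $\log x_i$ changed by at most $\delta_k$, and so each $x_i$ changed by at most $\beta\delta_k$. Therefore

$$
|g_j(y^k)|\le|I|\,\beta\,\delta_k\qquad\text{whenever }y_j^k\ne0.\tag{12}
$$

*Step 3: Iterates with the same support.* Call $S\subseteq J$ *recurrent* if it is the support of $y^k$ for infinitely many $k$. Fix such a set, and let a subscript $S$ select the rows in $S$. Along those $k$, (12) shows that $A_Sx(y^k)\to b_S$. The range of the matrix $A_S$ is a linear subspace and hence closed, so it contains $b_S$. It then contains $g_S(y)=b_S-A_Sx(y)$ for every $y$.

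Let $y^k$ and $y^m$ both have support $S$. We can write $g_S(y^k)=A_Sw$ with $w=A_S^\dagger g_S(y^k)$, where $A_S^\dagger$ is the pseudoinverse (take $w=0$ if $S$ is empty). Put $q=A^\top(y^m-y^k)$. Since $y^m-y^k$ vanishes outside $S$, we have $g(y^k)^\top(y^m-y^k)=w^\top q$. By (10),

$$
F(y^k)-F(y^m)\ \le\ -w^\top q-\frac\alpha2\|q\|^2\ \le\ \frac{\|w\|^2}{2\alpha}.
$$

The last bound does not depend on $m$. Let $m\to\infty$ through the sweeps with support $S$, and apply (12). This gives $\Delta_k\le c_S\delta_k^2$, with $c_S$ independent of $k$.

The set $J$ has finitely many subsets, so the support of $y^k$ is recurrent for all large $k$. Taking the largest $c_S$ and using (11), we find $\gamma>0$ such that

$$
\Delta_k\le\gamma(\Delta_{k-1}-\Delta_k)\qquad\text{for all large }k.
$$

With $\rho=\sqrt{\gamma/(1+\gamma)}<1$, this reads $\Delta_k\le\rho^2\Delta_{k-1}$. Hence $\Delta_k=O(\rho^{2k})$, and $\delta_k=O(\rho^k)$ by (11).

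*Step 4: The limit.* The steps after sweep $k$ have total length $\sum_{m>k}\delta_m=O(\rho^k)$. So the whole sequence of iterates converges to some $y^*\in Y$, and $\|y^k-y^*\|=O(\rho^k)$. The factors $e^{-y_j}$ and the vector $x(y)$ are smooth functions of $y$, which proves part 1.

For each $j$, condition (7) defines a closed set that contains infinitely many terms of the sequence. It therefore holds at $y^*$. This says that $x^*=x(y^*)$ is feasible and that $(y^*)^\top(b-Ax^*)=0$. Now (8) gives

$$
H(x^*)+F(y^*)=0,\qquad H(z)+F(y^*)>0,\qquad H(x^*)+F(y)\ge0
$$

for every feasible $z\ne x^*$ and every $y\in Y$. Thus $x^*$ is the unique feasible minimizer of $H$, the point $y^*$ minimizes $F$ over $Y$, and $H(x^*)=-F(y^*)$. These are parts 2 and 3. ∎

**Remark 1.** The proof does not require the support of $y^k$ to settle down, which is why strict complementarity is not needed. The constraints may be linearly dependent, and a capacity may be saturated by every feasible tensor. As in [11], the rate is qualitative, and we make no claim about the size of $\rho$.

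### 4.3. The projections for dynamic flow problems.

To run (3) on the flow problem (4)–(5), one needs the projections of $\mathbf K\odot\mathbf U$. They come from the usual forward–backward recursion. Let $K=\exp(-C/\epsilon)$, and define the $L\times n$ matrices

$$
W_1=U^{(0,1)},\qquad W_{\mathcal T}=U^{(0,\mathcal T)},\qquad W_t=\exp(-C_L/\epsilon)\operatorname{diag}(u_t)\quad(1<t<\mathcal T).
$$

**Proposition 2** (cf. [11, Theorem 5 and Corollary 1])**.** *Let $\hat\Psi_1$ and $\Psi_{\mathcal T}$ be $L\times n$ matrices of ones, and set*

$$
\hat\Psi_{t+1}=(\hat\Psi_t\odot W_t)K,\qquad\Psi_{t-1}=(\Psi_t\odot W_t)K^\top.
$$

*Then $P_{0,t}(\mathbf K\odot\mathbf U)=\hat\Psi_t\odot W_t\odot\Psi_t$ for $t=1,\dots,\mathcal T$. The column sums and row sums of this matrix are $P_t(\mathbf K\odot\mathbf U)$ and $P_0(\mathbf K\odot\mathbf U)$, respectively.*

*Proof:* The entry of $\mathbf K\odot\mathbf U$ at $(\ell,i_1,\dots,i_{\mathcal T})$ is

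$$
(W_1)_{\ell i_1}K_{i_1i_2}(W_2)_{\ell i_2}\cdots K_{i_{\mathcal T-1}i_{\mathcal T}}(W_{\mathcal T})_{\ell i_{\mathcal T}}.
$$

Fix $\ell$ and $i_t$. Summing the product to the left of $(W_t)_{\ell i_t}$ over $i_1,\dots,i_{t-1}$, in this order, gives $(\hat\Psi_t)_{\ell i_t}$. Summing the product to the right over $i_{\mathcal T},\dots,i_{t+1}$ gives $(\Psi_t)_{\ell i_t}$. ∎

## 5. Necessity of the assumption.

If the conclusions of Theorem 1 hold, then $\mathbf K\odot\mathbf U^*$ is feasible and has support $I$. Assumption 1 is therefore necessary as well as sufficient.

This matters for the preliminary Theorem 3 in the June 2021 version of [11]. That theorem asserts the product form with finite dual variables, assuming only finite costs, positive right-hand sides and feasibility. A classical contingency table (see [12]) shows that these conditions are not enough.

Take $2\times2\times2$ tensors and $\mathbf C=0$, and require all three bi-marginals to equal

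$$
R=\begin{pmatrix}1&2\\2&1\end{pmatrix}.
$$

The tensor with $\mathbf M_{111}=\mathbf M_{222}=0$ and all other entries equal to one is feasible. Every feasible tensor has mass $6$, and the traces of its three bi-marginals add up to $6$. That sum counts $\mathbf M_{111}$ and $\mathbf M_{222}$ three times and every other entry once. Hence $\mathbf M_{111}=\mathbf M_{222}=0$.

For a tensor of product form, this forces $U^{(s,t)}_{11}=0$ for some pair $(s,t)$. The corresponding bi-marginal then has a zero entry, a contradiction. Thus [11, Theorem 3] holds exactly when Assumption 1 is added, and in that form it is contained in Theorem 1. The statements of Theorem 4 and Proposition 1 in [11] already include the assumption and are unaffected.

## 6. Conclusion.

We have proved the product form, dual attainment and linear convergence of Sinkhorn's method with capacity constraints in a single argument. It rests on the identity (8), the convexity inequality (10), and the fact that the dual iterates have finitely many supports. Together with Propositions 1 and 2, this justifies the dynamic flow method of [11] using only calculus and linear algebra.
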